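# Mean-field inference of Hawkes processes with a finite number of events per parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact asymptotic error of the mean-field, least-squares and maximum-likelihood estimators of a $d$-dimensional linear Hawkes process, when the ratio $\gamma$ of $d$ to the number of events per node stays fixed. The network is stationary and subcritical, and its couplings are bounded by a negative power of $d$. It has one known, smooth, exponentially decaying kernel, which is positive at the origin. The fits have no penalty and no sign constraint. We show that each estimator is described by a convex problem involving one Poisson process and one white noise. This problem gives the noise level of the inferred couplings, their multiplicative bias and a spurious self-interaction. Least squares is solved in closed form for every $\gamma$, whereas the other two methods break down at thresholds not larger than one. For small $\gamma$, the squared errors on the off-diagonal couplings of maximum likelihood and of the mean-field method exceed that of least squares by factors $1+\gamma+o(\gamma)$ and $1+3\gamma+o(\gamma)$, whatever the kernel.

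## 1 Introduction

Hawkes processes [1] are commonly used to reconstruct networks from event times in neuroscience, finance and social dynamics. Their parameters are usually fitted by maximum likelihood (ML) [2] or by minimizing a least-squares contrast function (CF) [3].

Bacry, Gaïffas, Mastromatteo and Muzy [4] proposed a third method for large, weakly coupled systems. Their mean-field (MF) estimator expands the log-likelihood to second order around the empirical rate. They argued that it can be as precise as ML, and left open its precise relation with CF.

Their estimate of the statistical error relies on a large-sample expansion. In a large network, however, each node has $d+1$ parameters, and its number of events need not be much larger. The high-dimensional theory of Hawkes processes provides oracle inequalities and rates under structural assumptions [5, 6, 7], observation times for sparse recovery [8], and estimators of global parameters of dense graphs [9]. Such results do not rank methods whose errors have the same order.

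We compute the three errors exactly when the observation time is proportional to $d$, for uniformly weak couplings, one known kernel and unconstrained fits. For small $\gamma$, least squares turns out to be strictly more precise than maximum likelihood, which is strictly more precise than the mean-field method. At first order in $\gamma$, the difference between the last two is only a scale factor.

The closest earlier results concern regression with independent samples. That least squares can beat maximum likelihood in high dimension was found in [10], and the inflation and breakdown of logistic regression in [11]. Related effects were computed by the replica method for survival models [12] and kinetic Ising networks [13]. Logistic regression with dependent samples is treated in [14]. We know of no such result for Hawkes processes, where the regressors are generated by the responses and the loss is sampled at the events themselves.

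Our proof uses Gordon's comparison in its convex form [15, 16], Lindeberg's method as applied to optimization in [17, 18], and the small-ball technique of [19].

The paper is organized as follows. Sec. 2 defines the model and the estimators. Sec. 3 states the limit theorem. Sec. 4 compares the three methods, and Sec. 5 treats the exponential kernel. Sec. 6 discusses what remains open. The longer proofs are in the appendices.

## 2 The Hawkes process

### 2.1 Definition

We consider a stationary process $(N^1,\dots,N^d)$ with intensities

$$\lambda^j_t=\mu^j+\sum_{k=1}^d\alpha^{jk}\int_{s<t}g(t-s)\,dN^k_s$$

and mean rates $\Lambda^j$. We assume the following, for fixed constants $C_0$, $\sigma<1$ and $0<a\le1/2$.

- **(K)** The kernel $g$ is fixed, nonnegative and $C^1$ on $[0,\infty)$. It satisfies $\int g=1$, $g(0)>0$ and $g(t)+|g'(t)|\le C_0e^{-t/C_0}$.
- **(SC)** The row and column sums of $\alpha$ are at most $\sigma$, and $1/C_0\le\mu^j\le C_0$.
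- **(MFH)** $0\le\alpha^{jk}\le C_0d^{-a}$.

The block models of [4] satisfy these conditions. No homogeneity is required.

We estimate the parameters of one node $i$, whose rate sets the unit of time: $|\Lambda^i-1|\le C_0d^{-a}$. The fit uses the window $[0,T]$, and the earlier history is available for computing convolutions. We let

$$d\to\infty,\qquad d/T\to\gamma\in(0,\infty).$$

Thus $\gamma$ is the number of parameters per event.

### 2.2 Notations

- We set $\phi=g/\|g\|_2$, extended by zero to negative times, and $K(t)=\int\phi(s)\phi(s+t)\,ds$. Then $K\ge0$ and $K(0)=1$.
- For a measure $\rho$, we write $(\phi*\rho)_t=\int_{s<t}\phi(t-s)\rho(ds)$ and $(\phi^\dagger\rho)_t=\int\phi(s-t)\rho(ds)$.
- The normalized regressors are $x^j=\phi*(dN^j-\Lambda^jdt)/\sqrt{\Lambda^j}$. They are collected in $x_t=(1,x^i_t,(x^j_t)_{j\ne i})$.
- A candidate intensity for node $i$ is $1+u_t$, with $u_t=\theta\cdot x_t$ and $\theta=(c,b,\beta)\in\mathbb R^{d+1}$. The coefficient of $x^j$ is $\|g\|_2\sqrt{\Lambda^j}$ times the candidate coupling $\alpha^{ij}$.

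### 2.3 The objective functions

Each estimator minimizes, over all of $\mathbb R^{d+1}$, a function

$$\mathcal L(\theta)=\frac1T\int_0^Tp(u_t)\,\nu(dt)-\theta\cdot S,\qquad S=\frac1T\int_0^Tx_t\,(dN^i_t-dt).\tag{1}$$

| Method | $p(u)$ | $\nu$ |
|---|---|---|
| ML | $u-\log(1+u)$, and $+\infty$ for $u\le-1$ | $dN^i$ |
| MF | $u^2/2$ | $dN^i$ |
| CF | $u^2/2$ | $dt$ |

In particular, ML requires the fitted intensity to be positive at the events only.

For MF, let $\bar\Lambda$ be the empirical rate of node $i$. The objective of [4] is

$$\frac1T\int\lambda\,dt+\frac1T\int\Big(\frac{\lambda^2}{2\bar\Lambda^2}-\frac{2\lambda}{\bar\Lambda}\Big)dN^i.$$

The substitution $\lambda=2\bar\Lambda+\bar\Lambda^2(u-1)$ turns it into $\bar\Lambda^2\mathcal L$ plus a constant. This only multiplies the couplings by $\bar\Lambda^2\to1$, so our results apply to the original estimator.

## 3 Inference in the proportional regime

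### 3.1 A single-node problem

Let $n$ be a Poisson process of rate one on $\mathbb R$, let $dM=dn-dt$, and let $dW$ be an independent white noise. Put

$$Y=\phi*dM,\qquad Z=\phi*dW,\qquad \xi=\phi^\dagger dM.$$

A *control* is a stationary field $(e_t)$ obtained by shifting in time a square-integrable function of $(n,W)$. It may depend on the future. Controls form a Hilbert space with norm $|e|^2=\mathbb Ee_0^2$.

For a stationary measure $\rho$ and a stationary field $f$, we write $\langle\rho,f\rangle=\mathbb E\int_0^1f\,d\rho$. In this setting $\nu$ means $dn$ for ML and MF, and $dt$ for CF.

The single-node problem is to minimize

$$\mathcal F(c,b,r,e)=\langle\nu,p(u)\rangle-\mathbb E[e_0\xi_0],\qquad u=c+bY+rZ+\phi*e,\tag{2}$$

over real numbers $c,b,r$ and controls $e$ such that

$$|e|\le\sqrt\gamma\,r.\tag{3}$$

Informally, couplings of total norm $r$ inject a Gaussian noise of amplitude $r$ into the fit. The freedom to choose their direction buys an arbitrary correction of power $\gamma r^2$.

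Each method has a threshold $\gamma_*$. We set $\gamma_{CF}=\infty$, $\gamma_{MF}=1$ and $\gamma_{ML}=\min(1,\gamma_+)$. Here $\gamma_+$ is the infimum of $|e|^2$ over the controls for which some field $u=c+bY+Z+\phi*e$ is nonnegative at the points of $n$ and has $\mathbb Eu_0\le0$.

**Proposition 1.** *Assume (K). Then $\gamma_{ML}>0$. For $0<\gamma<\gamma_*$, problem (2)–(3) has a unique minimizer, and $r>0$. With $\rho=dM-p'(u)\nu$, there is $s>0$ such that*

$$e=s\,\phi^\dagger\rho,\qquad|e|^2=\gamma r^2,\qquad\langle\rho,1\rangle=\langle\rho,Y\rangle=0,\qquad\langle\rho,Z\rangle=-\frac{\gamma r}s.\tag{4}$$

The proof is in Appendix A. In the statements below, $b,r,e$ refer to this minimizer, and

$$m=\mathbb E[e_0\xi_0]/\gamma .$$

### 3.2 Exact asymptotics

**Theorem 2.** *Under the assumptions of Sec. 2.1, consider any of the three methods. If $\gamma<\gamma_*$, the estimator exists and is unique with probability tending to one, and (i) and (ii) hold.*

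*(i) In probability,*

$$\|g\|_2^2\sum_{j\ne i}\Lambda^j(\hat\alpha^{ij}-\alpha^{ij})^2\to r^2,\qquad\|g\|_2\,\hat\alpha^{ii}\to b.$$

*(ii) Fix $h\ge0$ and draw $j\ne i$ uniformly. From time $0$ on, add $hx^j_t/\sqrt d$ to the intensity of node $i$. This is an extra coupling from $j$ to $i$, with a compensating change of baseline. Then*

$$\sqrt{d\Lambda^j}\,\|g\|_2\,\hat\alpha^{ij}\ \Longrightarrow\ \mathcal N(mh,r^2).$$

*(iii) If instead $\gamma>\gamma_*$, then for every $R$ the probability that there is a unique minimizer with $\sum_j(\hat\alpha^{ij})^2\le R$ tends to zero.*

The proof occupies Appendices C and D.

The Fisher information would predict $r^2=\gamma$, $m=1$ and $b=0$. Since the true row of $\alpha$ has vanishing Euclidean norm, $r$ is best read as the noise level of each inferred coupling. By (ii), the ratio $m/r$ determines the power to detect a link of size $d^{-1/2}$.

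## 4 Comparison of the estimators

### 4.1 Many events per parameter

Set $\kappa_1=\int K\phi>0$ and $\kappa_2=\int_{\mathbb R}K^2$.

**Theorem 3.** *Assume (K). As $\gamma\to0$, the following expansions hold with errors $O(\gamma^{3/2})$.*

| | $r^2/\gamma$ | $m$ | $r^2/(\gamma m^2)$ |
|---|---|---|---|
| CF | $1+(\kappa_2+2\kappa_1^2)\gamma$ | $1+\kappa_1^2\gamma$ | $1+\kappa_2\gamma$ |
| ML | $1+(\kappa_2+2\kappa_1^2+1)\gamma$ | $1+\kappa_1^2\gamma$ | $1+(\kappa_2+1)\gamma$ |
| MF | $1+(\kappa_2+2\kappa_1^2+3)\gamma$ | $1+(\kappa_1^2+1)\gamma$ | $1+(\kappa_2+1)\gamma$ |

*For all three methods, $b=-\kappa_1\gamma+O(\gamma^{3/2})$.*

The proof is in Appendix B. For all sufficiently small $\gamma>0$, it has the following consequences.

- One has $r_{CF}<r_{ML}<r_{MF}$, and the leading relative gaps do not depend on the kernel.
- Dividing the off-diagonal MF couplings by $1+\gamma$ makes MF agree with ML to this order.
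- No rescaling closes the gap with CF, which has the largest ratio $m/r$.
- Every method reports a self-inhibition that does not vanish as $d\to\infty$, although the true self-coupling does. This is an analogue of the bias of dynamic panel regressions [20].

The gap in the last column comes from sampling. ML and MF measure the curvature of the objective at the events only, whereas CF uses the whole trajectory.

### 4.2 Contrast function

**Proposition 4.** *Assume (K). Write $A_s=s|\hat\phi|^2/(1+s|\hat\phi|^2)$, and take integrals over $\mathbb R$ with respect to $d\omega/2\pi$. For CF and any $\gamma>0$, the number $s$ is the unique solution of $\int A_s=\gamma$, and*

$$b=-\frac s\gamma\int A_s\operatorname{Re}\hat\phi,\qquad r^2=s\,\frac{\int A_s(1-A_s)|1-b\hat\phi|^2}{\int A_s(1-A_s)},\qquad m=1+\frac{b^2}s.\tag{5}$$

*Moreover, $m_{MF}\ge m_{CF}\ge1$ for every $\gamma<1$.*

*Proof.* Here $\rho=dM-u\,dt$. Eq. (4) gives $c=0$ and, in the spectral representation,

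$$\hat\rho=(1-A_s)\big[(1-b\hat\phi)\,\widehat{dM}-r\hat\phi\,\widehat{dW}\big].$$

The condition on $\langle\rho,Z\rangle$ becomes $\int A_s=\gamma$, and the left side is strictly increasing in $s$. The condition $\langle\rho,Y\rangle=-\mathbb E[u_0Y_0]=0$ becomes $\int A_s\operatorname{Re}\hat\phi+b\gamma/s=0$. Finally,

$$\gamma r^2=|e|^2=s\int A_s(1-A_s)|1-b\hat\phi|^2+r^2\int A_s^2,\qquad\gamma m=\int A_s\operatorname{Re}(1-b\hat\phi).$$

This proves (5).

For the two quadratic methods, optimality under rescaling gives $\min\mathcal F=-\gamma m/2$. The optimal CF field is linear in $(dM,dW)$. By Slivnyak's theorem, its law at a typical event is its law at a fixed time, shifted by a constant. Absorbing this constant in $c$ gives a feasible MF point with the same cost. Hence $m_{MF}\ge m_{CF}$. ∎

## 5 An example

**Single exponential basis kernel.** Let $g(t)=\tau^{-1}e^{-t/\tau}$. Then $\kappa_2=\tau$ and $\kappa_1^2=\tau/2$. With $z=\gamma\tau+\sqrt{1+\gamma^2\tau^2}$, Eq. (5) gives, for least squares,

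$$\hat\alpha^{ii}\to1-z,\qquad m=\frac{2z}{1+z},\qquad\frac{r^2}\gamma=\frac{2z^3}{1+z^2}.$$

Take $\tau=1$ and two events per parameter. The inferred self-coupling tends to about $-0.62$, and weak links are inflated by 24%. The variance is 2.34 times its classical value. A two-sided 5% test based on the classical variance therefore rejects for about 20% of the couplings.

## 6 Conclusion and prospects

For weakly coupled Hawkes networks with one known kernel, the three unconstrained estimators have exact limits when $T$ is proportional to $d$. In this regime the mean-field and contrast methods solve the same single-node problem, with the curvature sampled at events in one case and continuously in the other.

We have proved the ranking of the errors only for small $\gamma$, and we have no closed form for the ML and MF constants. Several basis kernels would require a substitute for Gordon's comparison. Couplings of order one, sign constraints and the priors suggested in [4] are not covered.

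## Appendix A. The single-node problem

We have $\langle dn,|\phi*e|\rangle\le\mathbb E[|e_0|(\phi^\dagger dn)_0]\le C|e|$. By Fatou's lemma, the convex functional $\mathcal F$ is therefore lower semicontinuous, and so weakly lower semicontinuous. Note also that $\mathbb E[e_0\xi_0]=\langle dM,u\rangle$ and $|\xi|=1$.

We write $L^k(\nu)$ for moments under $\langle\nu,\cdot\rangle$. By Hölder's inequality, the $L^k$ norm of $\phi^\dagger(f\nu)$ and the $L^k(\nu)$ norm of $K*(f\nu)$ are at most $C_k\|f\|_{L^{2k}(\nu)}$.

For $f\ge0$, adding $\phi^\dagger(f\,dn)$ to $e$ raises $u$ by at least $f$ at each event, because $K\ge0$ and $K(0)=1$. We call this a *repair by $f$*.

**Lemma 5.** *If $c+bY+Z+\phi*e$ vanishes at the points of $n$, then $|e|\ge1$. It cannot vanish at almost every time.*

*Proof.* Suppose that it vanishes at times $t_k\in[0,T]$ that are determined by $n$ and separated by at least $w\in(0,1)$. Define $(Gf)_k=\int\phi(t_k-t)f(t)\,dt$ on $L^2[-1,T+1]$.

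The function $G^\top v$ has a jump of size $|v_k|\phi(0)$ at $t_k$. Its derivative between jumps has $L^2$ norm at most $C_w|v|$. The trace inequality on intervals of length $\delta<w/2$ gives

$$\phi(0)^2|v|^2\le C\delta^{-1}\|G^\top v\|^2+C_w\delta|v|^2.$$

Taking $\delta$ small shows that $GG^\top$ is bounded below, uniformly in $T$.

The hypothesis reads $Ge=-G\,dW+f_1+f_2$. Here $f_1$ depends only on $n$ and on $W$ before time $-1$. The vector $f_2$ comes from $e$ before time $-1$, and has bounded mean square.

Given $n$ and the earlier noise, $(GG^\top)^{-1/2}G\,dW$ is standard Gaussian. Since $(GG^\top)^{-1/2}G$ is a contraction,

$$\sqrt{T+2}\,|e|\ge(\mathbb E\#\{t_k\})^{1/2}-C_w.$$

Events at distance at least $w$ from their predecessor give $|e|^2\ge e^{-w}$. For the second claim, a grid gives $|e|^2\ge1/w$. Let $w\to0$. ∎

**Positivity of $\gamma_{ML}$.** For a field as in the definition of $\gamma_+$, we have $\langle dn,|u|\rangle\le\mathbb E[e_0\xi_0]\le|e|$. Since $Z$ is centered and independent of $n$, we also have $\langle dn,|u|\rangle\ge\mathbb E|Z_0|-C|e|$. So $|e|$ is bounded below.

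**Existence.** Suppose that the feasible points with $\mathcal F\le0$ form an unbounded set. Normalizing and taking a weak limit gives a feasible direction with $(c,b,r)\ne0$, on whose whole ray $\mathcal F\le0$.

For MF and CF, its field vanishes $\nu$-almost everywhere. For ML, its field is nonnegative at events and has $\mathbb Eu_0\le0$. If $r>0$, this contradicts Lemma 5 or $\gamma<\gamma_+$. If $r=0$, then $e=0$ and $\langle\nu,u\rangle=\mathbb Eu_0$. In all cases $c+bY$ then vanishes $\nu$-almost everywhere, which forces $c=b=0$.

The set is therefore bounded, and a minimizer exists.

**A test point.** Take $c=b=0$, a small $r$, and $e=\frac34\sqrt\gamma\,r\xi$. Repair by $(-\frac12-u)_+$, whose moments are $O(r^k)$ for every $k$. The resulting point satisfies (3) strictly and has $\mathcal F<0$.

Since $\mathcal F\ge0$ when $r=0$, minimizers have $r>0$. By Slater's condition, they also minimize $\mathcal F+\omega(|e|-\sqrt\gamma r)$ without constraint, for some multiplier $\omega\ge0$.

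**Stationarity.** For MF and CF, the derivative of $\mathcal F$ along a variation with bounded control is $-\langle\rho,\delta u\rangle$.

For ML, put $y=1/(1+u)$. Bounded nonnegative variations of $e$, together with monotone convergence, show that $\phi^\dagger(y\,dn)\in L^2$. Hence $y\in L^2(dn)$.

Now take any variation $t\,\delta u$ with bounded control, and repair by $t|\delta u|\mathbf 1\{2ty|\delta u|\ge1\}$. This repair has norm $o(t)$. At repaired events, $-\log(1+u)$ does not increase. At the others it increases by at most $-\log(1+ty\,\delta u)$, which is dominated by $2ty|\delta u|$. So $\mathcal F$ increases by at most $-t\langle\rho,\delta u\rangle+o(t)$. As this holds for both signs of $\delta u$, the usual stationarity conditions follow.

If $\omega=0$, they give $\phi^\dagger\rho=0$. This is impossible: an atom of $\rho$ produces a jump of $\phi^\dagger\rho$, and $\rho$ has no atoms only when $\rho=-dt$. Hence $\omega>0$ and (3) is an equality. This yields (4), with $\omega=|\phi^\dagger\rho|$ and $s=\sqrt\gamma r/\omega$.

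**Uniqueness.** By strict convexity of $p$, two minimizers have the same $u$, $\nu$-almost everywhere. They therefore have the same $\rho$ and, by (4), the same $e/r$. If their values of $r$ differed, subtracting the two fields would contradict Lemma 5. So $r$ and $e$ agree, and then so do $c$ and $b$. This proves Proposition 1. ∎

## Appendix B. Expansion for small $\gamma$

Put $q=p'(u)$ and $\mathbb E^\nu=\langle\nu,\cdot\rangle$. Let $\iota=1$ if $\nu=dn$, and $\iota=0$ otherwise. Let $\eta=1$ for ML, and $\eta=0$ otherwise.

**Orders of magnitude.** At the optimum, $\mathbb E^\nu p(u)\le\sqrt\gamma r$. For small $\gamma$ we have $\mathbb E^\nu|u|\ge(|c|+|b|+r)/C$. Since $p(u)\ge p(|u|)$, Jensen's inequality gives $c,b,r=O(\sqrt\gamma)$.

The test point of Appendix A with $r=\sqrt\gamma$ has cost $-\gamma/4+o(\gamma)$, and slack $\gamma/4+o(\gamma)$ in (3). Since $\mathcal F\ge-\sqrt\gamma r$, it follows that $r\asymp\sqrt\gamma$ and $\omega=O(1)$.

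Moreover $q\to0$ in $L^1(\nu)$. For ML this follows from Scheffé's lemma, since $\mathbb E^\nu y=1$. Thus $\phi^\dagger\rho\to\xi$ in $L^1$, so $\omega\ge1-o(1)$ and $s\asymp\gamma$.

**Remainders for ML.** Put $B=1+c+bY+rZ-s\int K$. At each event, (4) and $K\ge0$ give $1/y\ge B+sy$. Hence $y\le2$ when $B\ge1/2$, and $y\le1+(1+|B|)/s$ always.

The event $B<1/2$ has probability $O(\gamma^k)$ for every $k$, so all moments of $y$ are bounded. It follows in turn that $\phi*e=O(\gamma)$, that $q=uy=O(\sqrt\gamma)$, and that

$$\phi*e=sK*dM+O(\gamma^{3/2})\tag{6}$$

in every $L^k(\nu)$.

**Remainders for MF and CF.** The map $U:e\mapsto\phi*e$ is closed and densely defined from controls to $L^2(\nu)$. Let $H=U^*U$. Stationarity gives

$$e=s(1+sH)^{-1}f,\qquad f=\xi-\phi^\dagger\big((c+bY+rZ)\nu\big).$$

The field $f$ has bounded moments of all orders, so $|Hf|\le C$. The spectral theorem gives $|He|\le Cs$ and $\|U(e-sf)\|\le Cs^{3/2}$. Thus (6) holds in $L^2(\nu)$.

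**The expansion.** In all three cases, the identities $\mathbb E^\nu q=\mathbb E^\nu[qY]=0$ now give $c,b=O(\gamma)$. Consequently, in $L^2$,

$$q=u-\eta(u^2-u^3)+O(\gamma^2),\qquad\phi^\dagger(q\nu)=r\phi^\dagger(Z\nu)+O(\gamma).$$

Under $\mathbb E^\nu$ we can write $K*dM=\iota+V$. The variable $V$ is centered, has variance $\kappa_2$, and has covariance $\kappa_1$ with $Y$. The variable $Z$ is standard Gaussian and independent of $(Y,V)$. Also $|\phi^\dagger(Z\nu)|^2=\kappa_2+\iota$.

Up to errors $O(\gamma^{3/2})$, the same two identities give

$$c+s\iota=\eta r^2,\qquad b=-s\kappa_1,\qquad\mathbb E^\nu[q\,K*dM]=s(\kappa_2-\kappa_1^2).$$

Next, $\mathbb E^\nu[Z\,\phi*e]=-s\,\mathbb E^\nu[q\,K*(Z\nu)]=-sr(\kappa_2+\iota)+O(\gamma^2)$. For ML we also have $\mathbb E^\nu[u^2Z]=2r^3+O(\gamma^2)$ and $\mathbb E^\nu[u^3Z]=3r^3+O(\gamma^2)$.

Insert these values in $\mathbb E^\nu[qZ]=\gamma r/s$ and $e=s(\xi-\phi^\dagger(q\nu))$. Up to $O(\gamma^{3/2})$,

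$$\frac\gamma s=1-s(\kappa_2+\iota)+\eta r^2,\qquad\frac{\gamma m}s=1-s(\kappa_2-\kappa_1^2),$$

$$\frac{\gamma r^2}{s^2}=1-2s(\kappa_2-\kappa_1^2)+r^2(\kappa_2+\iota).$$

Solving, with the same error,

$$r^2/\gamma=1+(\kappa_2+2\kappa_1^2+3\iota-2\eta)\gamma,\qquad m=1+(\kappa_1^2+\iota-\eta)\gamma.$$

This is Theorem 3. ∎

## Appendix C. A priori estimates

We write $X\prec X'$ if, for all $\delta,k>0$, one has $\mathbb P(|X|>d^\delta X')\le d^{-k}$ for large $d$, uniformly in the indices.

**Clusters.** The process is a Poisson superposition of branching clusters [21]. We denote their intensity measure by $Q$. By (SC), cluster sizes have uniform exponential tails.

Let $\Gamma_{jk}$ be the rate of ordered pairs of distinct points of nodes $j$ and $k$ that lie in one cluster. With $\mathsf D=\operatorname{diag}(\Lambda^j)$, Hawkes' covariance formula reads $\Gamma=(I-\alpha)^{-1}\mathsf D(I-\alpha)^{-\top}-\mathsf D$. Expanding in powers of $\alpha$ gives

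$$\Gamma_{jk}\le Cd^{-a},\qquad\textstyle\sum_k\Gamma_{jk}\le C.\tag{7}$$

Consider the clusters with exactly one point of node $i$. These points form a Poisson process of rate $1+O(d^{-a})$. Thinning or completing it gives a rate-one Poisson process $n$. It differs from $N^i$ on $[0,T]$ by $\prec Td^{-a}$ points, and it is independent of the clusters that avoid $i$.

Let $L=\log^2d$. The *truncated data* are obtained by discarding the clusters with more than $L$ points or with a delay longer than $L$, cutting $\phi$ at lag $L$, and recentering. Outside an event of superpolynomially small probability, this leaves $N^i$ unchanged on $[0,T]$ and moves $x$ by less than $d^{-100}$. Truncated data on time sets at distance $\ell=2L^2$ are independent.

**Lemma 6.** *Let $\nu$ be $dN^i$, $dn$, $dt$, or the counting measure of a fixed grid. For deterministic $\theta$, and with $t$ ranging over $[0,T]$,*

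$$\sup_t\nu[t,t+1]\prec1,\qquad\sup_t|\theta\cdot x_t|\prec|\theta|,\qquad\Big\|\int_0^Tx_tx_t^\top d\nu\Big\|\prec T.\tag{8}$$

*In particular, $\sup_t|x_t|\prec\sqrt d$ and $|S|\prec1$.*

*Proof.* Use the truncated data. The first bound is a Poisson tail bound.

The centered part of $\theta\cdot x_t$ is a compensated sum over clusters, with jumps $\prec|\theta|$ and variance $\prec|\theta|^2$. Bernstein's inequality applies on a grid of mesh $d^{-10}$. Each grid interval contains $\prec1$ points, so the second bound follows.

For the third, cut $[0,T]$ into cells of length $\ell$. The contribution of a cell has norm $\prec d$. Its mean has norm $\prec1$, by the first two bounds. Apply the matrix Chernoff inequality [22] to the even and to the odd cells. ∎

**Lemma 7.** *Let $\delta>0$ be small. The following hold with probability tending to one.*

*(a) Every family of weights $y_k\ge0$ on the events $t_k\in[0,T]$ of node $i$, with at most $d^{1-\delta}$ nonzero entries, satisfies $|\sum_ky_kx_{t_k}|^2\ge d^{1-o(1)}|y|^2$.*

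*(b) Let $\nu=dt$, or let $\nu=dN^i$ and $\gamma<1$. For some constant $c_1>0$, every unit vector $\theta$ satisfies $\nu\{t\in[0,T]:|\theta\cdot x_t|\ge d^{-2\delta}\}\ge c_1T$.*

*Proof.* Condition on everything except the one-point clusters of the nodes $j\ne i$. These are independent Poisson processes, with rates bounded above and below. In this proof, $c_2$ denotes small positive constants.

(a) Fix $y$ with $|y|=1$. The variables $\sum_ky_kx^j_{t_k}$, $j\ne i$, are independent. Their variances are bounded below because $K\ge0$, and their centered fourth moments are at most $d^{o(1)}$.

By symmetrization and the Paley–Zygmund inequality, each exceeds $c_2$ in modulus with probability at least $d^{-o(1)}$. The claim for this $y$ thus fails with probability at most $\exp(-d^{1-o(1)})$. A $d^{-3}$-net of the admissible weights has $\exp(O(d^{1-\delta}\log d))$ elements. A union bound and (8) conclude.

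(b) Suppose first that $|\beta|\le d^{-\delta}$. By (8), the contribution of $\beta$ is $o(1)$ outside a set of mass $o(T)$. The empirical law of $x^i$ under $\nu$ converges to the nondegenerate law of $Y_0$, and the claim follows.

Otherwise, rescale so that $|\beta|=1$ and $|(c,b)|\le d^\delta$. We must then obtain $|u|\ge d^{-\delta}$.

Choose between $(1+3\kappa)d$ and $Cd$ times, separated by at least $w$, where $\kappa,w>0$ are small constants. If $\nu=dN^i$ they are events, which is possible since $\gamma<1$. If $\nu=dt$ they form a grid.

At each chosen time, the one-point clusters of the preceding interval of length $w$ contribute a term to $u$. This term is independent of the other contributions and of the earlier values. Its variance is bounded below and its centered fourth moment is bounded. So, for fixed $\theta$, at least $c_2d$ values of $|u|$ exceed $c_2$, except with probability $e^{-c_2d}$.

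A union bound over a net covers all $\beta$ with at most $\sqrt d$ nonzero entries. By (8), the conclusion extends to vectors within distance $d^{-\delta'}$ of these, for any fixed $\delta'>0$.

For any other $\beta$, deleting the $\sqrt d$ largest entries leaves a vector of norm at least $d^{-\delta'}$, with entries at most $d^{-1/4}$. The Berry–Esseen theorem bounds each conditional probability of $|u|\le2d^{-\delta}$ by $Cd^{\delta'-\delta}$. Hence fewer than $\kappa d$ values exceed $2d^{-\delta}$ with probability at most $C^dd^{-(\delta-\delta')(1+2\kappa)d}$.

A net of mesh $d^{-\delta-\delta'}$ has at most $C^dd^{(\delta+\delta')d}$ elements, so the union bound succeeds for small $\delta'$. By (8), leaving the net changes only $o(d)$ values by more than $d^{-\delta}$.

For $\nu=dt$, Markov's inequality shows that at least half of the translates of the grid have this property. Integrate over them. ∎

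## Appendix D. Proof of Theorem 2

Let $\varepsilon=d^{-\zeta}$, where $\zeta>0$ is a sufficiently small multiple of $a$. We write $X\lesssim X'$ for $X\prec\varepsilon^{-C}X'$, with a numerical constant $C$ independent of $\zeta$. Finitely many such constants occur. We can therefore choose $\zeta$ so that every quantity $\lesssim d^{-a/10}$ below is $\prec\varepsilon^{10}$.

Steps 1–4 hold for every $\gamma$.

### Step 1. Regularization

For ML, define $p_1$ by $p_1''(u)=\max(1+u,\varepsilon)^{-2}$. For the other methods put $p_1=p$. Define $p_2$ by $p_2''(u)=p_1''(u)\chi(\varepsilon^{17}u)$, where $\chi(v)=\min(1,(2-|v|)_+)$. Both functions vanish at $0$ with their first derivatives.

Then $0\le p_2\le p_1\le p$. The functions $p_2$, $p_2'$ and $p_2''$ have Lipschitz constants $\lesssim1$.

Let $F_0,F_1,F_2$ be the objective (1) with $p,p_1,p_2$, plus $\varepsilon|\theta|^2/2$. Their minimizers $\theta_0,\theta_1,\theta_2$ have norm at most $2|S|/\varepsilon$. We claim that

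$$\min F_0-\min F_2\prec\varepsilon^2,\qquad|\theta_0-\theta_2|^2\prec\varepsilon.\tag{9}$$

The second bound follows from the first by strong convexity, since $F_2\le F_0$.

*From $F_0$ to $F_1$.* Only ML is concerned. Let $u_k=\theta_0\cdot x_{t_k}$ and $y_k=1/(1+u_k)$. Stationarity gives

$$\sum_ky_kx_{t_k}=\int_0^Tx\,dt+T\varepsilon\theta_0,$$

and this vector has norm $\prec T$. Its first coordinate gives $\sum y_k\prec T$.

The weights below $d^\delta$ thus have squared norm $\prec Td^\delta$, and there are $\prec Td^{-\delta}$ other weights. Applying (8) to the former and Lemma 7(a) to the latter gives $|y|^2\prec T$, since $\delta$ is arbitrary.

At the slope $1-y$, the second derivatives of the convex conjugates of $p$ and $p_1$ are $y^{-2}$ and $\max(y^{-2},\varepsilon^2)$. The conjugates therefore differ by at most $\varepsilon^2y^2/2$. This means that

$$p_1(u)\ge p(u_k)+p'(u_k)(u-u_k)-\varepsilon^2y_k^2/2\quad\text{for all }u.$$

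Summing over events gives $\min F_1\ge\min F_0-\varepsilon^2|y|^2/2T$.

*From $F_1$ to $F_2$.* From now on we use the truncated data, which changes both functions negligibly. Cut $[0,T]$ into cells of length $\ell$, and let $J=\lceil\varepsilon^{-12}\rceil$.

Let $F^{(k)}$ be $F_2$ with the cells congruent to $k$ modulo $J$ omitted from all integrals. The remaining blocks are independent. Let $\theta^{(k)}$ be its minimizer and $u^{(k)}$ the corresponding field.

Given $t$, omit also the block containing $t$, or the two blocks adjacent to its cell. The new minimizer $\theta^-$ has norm $\prec\varepsilon^{-1}$. It is independent of the data on these blocks and at $t$, so by (8) its field there is $\prec\varepsilon^{-1}$.

The omitted terms thus have gradient $\prec J\sqrt d\,\varepsilon^{-3}/T$ at $\theta^-$. Strong convexity gives $|\theta^{(k)}-\theta^-|\prec J\sqrt d\,\varepsilon^{-4}/T$, and therefore

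$$\sup_t|u^{(k)}_t|\prec J\varepsilon^{-4}.$$

Let $\bar\theta$ be the average of the $\theta^{(k)}$. Its field is bounded by $\varepsilon^{-17}$, so $F_1(\bar\theta)=F_2(\bar\theta)$.

On cells of class $k$, write this field as $v+z$, where $z=u^{(k)}/J$ and $v=J^{-1}\sum_{l\ne k}u^{(l)}$. By (8),

$$\int z^2\,(dN^i+dt)\prec T\varepsilon^{-2}/J.$$

Dropping $z$ therefore changes the objective by $\prec\varepsilon^{-4}J^{-1/2}\le\varepsilon^2$. Convexity and $p_2(0)=0$ now give, up to errors $\prec\varepsilon^2$,

$$F_2(\bar\theta)\le\frac1J\sum_kF^{(k)}(\theta^{(k)})\le\frac1J\sum_kF^{(k)}(\theta_2)\le F_2(\theta_2)+\frac{\theta_2\cdot S}J .$$

This proves (9).

### Step 2. No fitted off-diagonal coupling is large

Fix $j$. Delete all clusters that meet node $j$ and recenter. Denote the change of $x$ by $\Delta x$. For $k\ne j$, the number of deleted points of node $k$ is $\prec T\Gamma_{jk}+1$. By (7), simultaneously for all $\theta$ whose coefficient of $x^j$ is zero,

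$$\sup_t|\theta\cdot\Delta x_t|\prec|\theta|,\qquad\int|\theta\cdot\Delta x|\,(dN^i+dt)\prec|\theta|\,Td^{-a/2}.\tag{10}$$

Let $j\ne i$. Let $\theta^-$ minimize $F_2$ for the reduced data, and let $\rho^-$ be its residual measure $dN^i-dt-p_2'(u)\nu$ for those data. The $j$th coordinate of $\theta^-$ vanishes. If $\rho$ is the residual of $\theta^-$ for the complete data, then

$$-T\nabla F_2(\theta^-)=\int\Delta x\,d\rho^-+\int x\,d(\rho-\rho^-).$$

The measure $\rho^-$ is independent of the deleted clusters. The first term is thus a compensated Poisson sum, of total intensity $O(T)$, of vectors of norm $\lesssim1$. By Bernstein's inequality its norm is $\lesssim\sqrt T$.

There are $\prec Td^{-a}$ deleted events of node $i$. With (10), this shows that the density of $\rho-\rho^-$ with respect to $dN^i+dt$ has squared $L^2$ norm $\lesssim Td^{-a/2}$. By (8), the second term is $\lesssim Td^{-a/4}$.

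Strong convexity gives $|\theta_2-\theta^-|\lesssim d^{-a/4}$. Hence, with high probability,

$$\theta_2\in\mathcal B=\{|\theta|\le\varepsilon^{-2},\ \|\beta\|_\infty\le d^{-a/10}\}.$$

### Step 3. Gaussian regressors

Let $\Psi(\theta,S)$ be one of $c$, $b$, $|\beta|$, or $d^{-1}\sum_{j\ne i}\psi(\sqrt d\beta_j,\sqrt dS_j)$ with $\psi$ smooth and compactly supported. These functions are uniformly Lipschitz.

Put $\mathcal V(\vartheta)=\min_{\mathcal B}(F_2+\vartheta\Psi)$. Whenever $\theta_2\in\mathcal B$, strong convexity gives

$$\Psi(\theta_2,S)=\varepsilon^{-2}\big(\mathcal V(\varepsilon^2)-\mathcal V(0)\big)+O(\varepsilon).\tag{11}$$

Replace $N^i$ by $n$ and $x^i$ by $Y$. Delete from the other regressors the clusters that meet $i$. By (8) and (10), this changes $\mathcal V$ by $\lesssim d^{-a/2}$. Those regressors are now independent of $n$, and we condition on $n$.

We next replace them by a Gaussian process with the same covariance. Take a net of $\mathcal B$ whose mesh is a sufficiently high power of $\varepsilon$. Its cardinality is $\exp(O(d\log d))$. With $\Theta=\varepsilon^{-11}$, the function

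$$f_\vartheta=-\frac1{T\Theta}\log\sum_{\theta\text{ in the net}}e^{-T\Theta(F_2+\vartheta\Psi)}$$

is within $\varepsilon^{10}$ of $\mathcal V(\vartheta)$ with high probability, for $\vartheta\in\{0,\varepsilon^2\}$. This uses (8), or its Gaussian version (12) below.

A cluster $\mathsf C$ adds a term $x^{\mathsf C}$ to the regressors. Set

$$\delta_{\mathsf C}=d^{-1/2}+\sum_{(j,t)\in\mathsf C}|\beta_j|.$$

For $1\le k\le3$, the $k$th derivative of $T(F_2+\vartheta\Psi)$ along $x^{\mathsf C}$ is $\lesssim\delta_{\mathsf C}^k$. That of $f_\vartheta$ is therefore $\lesssim T^{-1}$ times the Gibbs average of $\delta_{\mathsf C}^k$.

Since $\delta_{\mathsf C}\prec d^{-a/10}$, adding any fraction of $x^{\mathsf C}$ changes the Gibbs weights by at most a factor two. We may thus use weights that do not depend on $\mathsf C$.

Let $\Xi$ be a fixed smooth function, with bounded derivatives, of $f_0$ and $\varepsilon^{-2}(f_{\varepsilon^2}-f_0)$. For $0\le t\le1$, use compensated clusters of intensity $tQ$, plus independent Gaussian regressors with $1-t$ times the covariance. The derivative of $\mathbb E\,\Xi$ in $t$ is the $Q$-integral of the expected remainder of the second-order Taylor expansion along $x^{\mathsf C}$. It is therefore

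$$\lesssim\frac1T\sup_{\mathcal B}\int\delta_{\mathsf C}^3\,dQ\ \prec\ \sup_{\mathcal B}\sum_j|\beta_j|^3+d^{-1/2}\ \lesssim\ d^{-a/10},$$

where the integral runs over the clusters that affect $[0,T]$.

Thus $\mathcal V(0)$ and the right side of (11) have asymptotically the same laws in the Hawkes and Gaussian models.

### Step 4. Independent regressors

Consider Gaussian regressors $\tilde x$ obtained by applying $\phi*$ to a stationary noise whose spectral density has operator norm at most $\varsigma^2$. For a fixed unit vector $\beta$, the $L^2(dn+dt)$ norm of $\beta\cdot\tilde x$ has mean $O(\varsigma\sqrt T)$. As a function of the underlying white noise, it is Lipschitz with constant $\prec\varsigma$. Gaussian concentration and a $\frac12$-net give

$$\sup_{|\beta|=1}\|\beta\cdot\tilde x\|_{L^2(dn+dt)}\prec\varsigma\sqrt T.\tag{12}$$

On the coordinates $j\ne i$, the deleted clusters have spectral density $\prec d^{-a}$. Indeed, by Cauchy–Schwarz, the truncated clusters meeting $i$ give $\sum_{j\ne i}\int f_j\,dN^j$ a variance of at most $L\sum_{j\ne i}\Gamma_{ij}\|f_j\|_2^2$.

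By (12), we may restore their covariance and undo the truncation. The regressors are then the coordinates $j\ne i$ of

$$\sum_{k\ge0}\phi*g^{*k}*\mathsf A^k\,d\mathbf W,\qquad\mathsf A=\mathsf D^{-1/2}\alpha\mathsf D^{1/2},$$

where $d\mathbf W$ is a $d$-dimensional white noise. We have $\|\mathsf A^k\|\le C\sigma^k$ and, for $k\ge1$, $\|\mathsf A^k\|_F^2\le C\sigma^{2k-2}d^{1-a}$.

Let $E$ be spanned by the $i$th basis vector and by the left and right singular vectors of the $\mathsf A^k$, $k\ge1$, with singular values above $d^{-a/4}$. Then $\dim E\le Cd^{1-a/2}$. If $P$ is the projection on $E$, then

$$\sum_{k\ge1}\|\mathsf A^k-P\mathsf A^kP\|\prec d^{-a/4}.$$

Replace $\mathsf A^k$ by $P\mathsf A^kP$ for $k\ge1$. By (12) and strong convexity, these changes move the minimizer and $S$ by $\lesssim d^{-a/8}$.

The regressors in $E^\perp$ are now $D=d-o(d)$ independent copies of $Z$, independent of those in $E$. Let $\theta^\circ$ minimize $F_2$ subject to $\beta\in E^\perp$. Its residual is independent of the regressors in $E$. The gradient in those directions, as well as the corresponding part of $S$, is therefore $\lesssim\sqrt{\dim E/T}$.

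So the Gaussian minimizer is within $\lesssim d^{-a/8}$ of $\theta^\circ$. By rotational invariance in $E^\perp$, $\|\beta^\circ\|_\infty\lesssim d^{-1/2}$. The Gaussian minimizer therefore lies in $\mathcal B$, and (11) applies in both models.

### Step 5. Reduction to the single-node problem

We use the following comparison theorem [15, 16]. Let $\mathsf G$ be a standard Gaussian matrix, and let $\mathsf g,\mathsf h$ be independent standard Gaussian vectors. For a continuous function $f$ on a product of compact sets, put

$$\mathcal P=\min_\beta\max_v\,[v\cdot\mathsf G\beta+f],\qquad\mathcal P'=\min_\beta\max_v\,[\,|\beta|\,\mathsf g\cdot v+|v|\,\mathsf h\cdot\beta+f\,].$$

Then $\mathbb P(\mathcal P<t)\le2\mathbb P(\mathcal P'\le t)$. If the sets are convex and $f$ is convex-concave, then also $\mathbb P(\mathcal P>t)\le2\mathbb P(\mathcal P'\ge t)$. Additional variables that enter only $f$ are allowed.

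Given $n$, write the Lipschitz loss as a maximum of affine functions of $u$. The dual variable is a measure $\rho$, and it meets the white noises through $v=\phi^\dagger\rho$. At fixed $d$, Riemann sums reduce this to finite dimension.

In $\mathcal P'$, the best direction for $\beta$ is $-\mathsf h$. With $r=|\beta|$, the term $-r|\mathsf h||v|$ is the minimum of $\int ev$ over $\|e\|_2\le r|\mathsf h|$. By the minimax theorem, $\mathcal P'$ is thus the minimum of the same objective over the fields

$$u=c+bY+rZ+\phi*e,\qquad\int e_t^2\,dt\le r^2|\mathsf h|^2.\tag{13}$$

Here $|\mathsf h|^2/T\to\gamma$. The penalty $\varepsilon|\theta|^2/2$ is negligible on bounded sets.

*Upper bound.* Take a point of finite cost that satisfies (3) strictly. Its control, restricted to $[-L,T]$, is admissible in (13) with probability tending to one. Apply the comparison on the ball $|\beta|\le r$, with $c,b$ fixed. Since $p_2\le p$, the ergodic theorem yields a bounded $\theta$ with

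$$F_2(\theta)\le\mathcal F(c,b,r,e)+o_{\mathbb P}(1).\tag{14}$$

*Lower bound.* As $\varepsilon\downarrow0$, the functions $p_2$ increase to $p$. Fix one member $\tilde p$ of this family, so that $\tilde p\le p_2$ for large $d$. Fix also $(c,b,r)$. Let $e$ minimize (2) with $\tilde p$, subject to (3), and let $\rho$ be its residual. Optimality gives

$$\mathbb E[e_0(\phi^\dagger\rho)_0]=\sqrt\gamma\,r\,|\phi^\dagger\rho|.$$

By convexity, the $\tilde p$-cost on $[0,T]$ of any competitor in (13) is at least that of $e$, plus

$$\frac1T\int_0^T\phi*e\,d\rho-\frac{r|\mathsf h|}T\big\|\phi^\dagger(\mathbf 1_{[0,T]}\rho)\big\|_2.$$

This quantity tends to zero by the ergodic theorem. Since $\tilde p$ is Lipschitz, the resulting lower bound is uniform for $(c,b,r)$ in a compact set $\mathcal K$. Letting $\tilde p$ increase to $p$, and using weak compactness, gives

$$\min_{(c,b,|\beta|)\in\mathcal K}F_2\ \ge\min_{(c,b,r)\in\mathcal K,\ |e|\le\sqrt\gamma r}\mathcal F-o_{\mathbb P}(1).\tag{15}$$

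The same proof applies to $F_2-\vartheta\,\theta\cdot S$ and $\mathcal F-\vartheta\,\mathbb E[e_0\xi_0]$.

*Localization.* Let $\gamma<\gamma_*$. Mixing the minimizer with the test point of Appendix A brings (14) arbitrarily close to $\min\mathcal F$.

Take for $\mathcal K$ a large ball with a small neighborhood of the optimal $(c,b,r)$ removed. By uniqueness, the minimum on the right of (15) exceeds $\min\mathcal F$. The point given by (14) therefore lies in the neighborhood. By convexity, the segment from that point to $\theta^\circ$ cannot meet $\mathcal K$. Hence $(c^\circ,b^\circ,|\beta^\circ|)$ converges to the optimum.

By uniqueness and weak compactness, the minimum of $\mathcal F-\vartheta\,\mathbb E[e_0\xi_0]$ on the large ball is $\min\mathcal F-\vartheta\gamma m+o(\vartheta)$. Using both signs of $\vartheta$ in (15) gives $\theta^\circ\cdot S\to\gamma m$.

The first two coordinates of $S$ tend to zero, and $|S|^2\to\gamma$. By rotational invariance, the empirical law of $(\sqrt d\beta^\circ_j,\sqrt dS_j)$ therefore converges to

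$$\mathcal N\left(0,\begin{pmatrix}r^2&\gamma m\\\gamma m&\gamma\end{pmatrix}\right).\tag{16}$$

Steps 1–4 transfer (16), and the limits of $c$, $b$ and $|\beta|$, to the minimizer $\theta_0$ in the Hawkes model.

### Step 6. Conclusion

*Proof of (i).* The vector $\theta_0$ is bounded, so $|\nabla\mathcal L(\theta_0)|=O(\varepsilon)$. On any fixed ball, (8) shows that $|u|\le d^\delta$ outside a set of $\nu$-mass $o(T)$.

By Lemma 7(b), the Hessian of $\mathcal L$ is at least $d^{-7\delta}I$ on the part of this ball where $\mathcal L$ is finite. Choose $7\delta<\zeta$. Then $\mathcal L$ has a unique minimizer $\hat\theta$, and $|\hat\theta-\theta_0|\to0$.

All the limits above pass to $\hat\theta$. Since $\sum_j(\alpha^{ij})^2\le Cd^{-a}$, this proves (i).

*Proof of (ii).* By (8), $\sup_t|\lambda^i_t-1|\prec d^{-a/2}$, and therefore

$$\Big|S-\frac1T\int x\,(dN^i-\lambda^idt)\Big|\prec d^{-a/2}.\tag{17}$$

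For uniformly chosen $j$, the $j$th coordinate of this difference is $o_{\mathbb P}(d^{-1/2})$.

Put $\delta_t=hx^j_t/\sqrt d$, so that $\sup_t|\delta_t|\prec d^{-1/2}$. By (7), $\mathbb E(x^j_t)^2=1+O(d^{-a})$. Finite-range dependence of the truncated data then gives $\int\delta^2dN^i\to h^2/\gamma$. The log-likelihood ratio of the perturbed model is thus

$$\int\log\Big(1+\frac\delta{\lambda^i}\Big)dN^i-\int\delta\,dt=\frac h\gamma\sqrt d\,S_j-\frac{h^2}{2\gamma}+o_{\mathbb P}(1).$$

By (16), it is asymptotically jointly Gaussian with $\sqrt d\hat\beta_j$, with covariance $mh$. Le Cam's third lemma proves (ii).

*Proof of (iii).* If $\gamma>1$, there are fewer events than parameters with probability tending to one. The ML and MF objectives are then affine along some direction, so they have no unique minimizer.

It remains to consider ML with $\gamma_+<\gamma\le1$. There is a strictly feasible field $u$ with $r=1$, nonnegative at events, such that $\mathbb Eu_0\le0$. By Lemma 5 it does not vanish at all events. Along its ray,

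$$\mathcal F=t\,\mathbb Eu_0-\langle dn,\log(1+tu)\rangle\to-\infty.$$

By (14) and Steps 1–4, $\inf\mathcal L\to-\infty$ in probability.

On the other hand, (17) and the martingale isometry give $|S|=O_{\mathbb P}(1)$. Bounding $-\log$ below by its tangent at $\bar\Lambda$ eliminates $c$, and gives

$$\mathcal L(\theta)\ge-o_{\mathbb P}(1)-O_{\mathbb P}(1)\,|(b,\beta)|.$$

So no minimizer has bounded couplings. This completes the proof. ∎
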